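# Doubly Robust Estimation of the Volume Under the ROC Surface When the Nonignorable Parameter Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume under the ROC surface (VUS) summarizes how well a diagnostic test separates three ordered disease classes. For studies with nonignorable verification, To Duc, Chiogna and Adimari obtained consistent and asymptotically normal VUS estimators when a verification model and a disease model are both correct. We show that either model suffices, although the nonignorable parameter is unknown and no instrument is available. A single estimator is consistent wherever the VUS is identified in the union of the two models. Under regularity conditions it is asymptotically normal and attains the efficiency bound of whichever model is correct, with no loss when both are. Explicit identifiability conditions are given, and they hold for generic misspecifications. We also describe exactly the distributions that both models can explain, and show that the resulting exceptions cannot be removed. A consistent variance estimator is provided.

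## 1 Introduction

When patients fall into three ordered classes, the accuracy of a continuous test is commonly summarized by the VUS. This is the probability that the test correctly ranks three subjects, one from each class (Nakas and Yiannoutsos 2004). Often the true class is verified for only part of the sample, and an analysis of the verified subjects alone is biased.

If the disease status is missing at random (MAR), the bias can be removed by a doubly robust estimator, which needs a correct model for the verification process or for the disease process, but not both (To Duc et al. 2016). Under nonignorable (NI) verification there is a further parameter, which links verification to the disease status itself. Building on Liu and Zhou (2010), To Duc et al. (2019) estimate it by maximum likelihood and prove consistency and asymptotic normality of four VUS estimators. All four need both models, including the one called pseudo doubly robust.

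Other approaches rely on additional information.

- Rotnitzky et al. (2006) obtain double robustness for two classes by fixing the NI parameter. See Zhang and Alonzo (2018) for the VUS.
- Yu et al. (2018) and To et al. (2019) use an instrumental variable. Hu et al. (2024) avoid it for two classes. All three require a correct parametric verification model.
- In the general missing data literature, Morikawa and Kim (2021) and Ai et al. (2020) estimate efficiently under a correct parametric response model.
- The doubly robust estimators of Miao and Tchetgen Tchetgen (2016) require a covariate excluded from the response mechanism. So do the semiparametric methods of Shao and Wang (2016), Shetty et al. (2021) and Zhao and Ma (2022).

In this paper we replace "both models" by "either model" in the theorems of To Duc et al. (2019). The NI parameter is estimated, and every covariate may affect both processes. To our knowledge, no earlier VUS estimator has this property. The main step is to show that the disease model alone can identify the NI parameter and yield a root-$n$ estimator, while the dependence of verification on the test and the covariates is left unspecified.

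Several tools are borrowed. Combining two overidentified models according to their fit is the idea of Lewbel et al. (2023). Our measures of fit are cumulative residuals, as in Stute (1997) and Domínguez and Lobato (2004). The estimating equations use the optimal weights of Chamberlain (1987), and the efficient score under the verification model is that of Morikawa and Kim (2021). Under the disease model we use the double cross-fitting of Newey and Robins (2018); see also McClean et al. (2024).

Section 2 presents the models, the parameter estimators and the identifiability results. Section 3 contains the VUS estimator and the main theorems. Section 4 gives an example and Section 5 concludes. The appendices contain the proofs of the theorems and the variance estimator.

## 2 Models for NI verification

### 2.1 Background

Let $T$ be the test result and $A$ a vector of covariates. Put $X=(T,A^\top)^\top\in\mathbb R^d$ and $U=(1,X^\top)^\top$. The class indicators are $D=(D_1,D_2,D_3)$, with $\theta_k=\Pr(D_k=1)$ and $\rho_k(X)=\Pr(D_k=1\mid X)>0$. Let $V$ be the verification indicator and $Z_k=VD_k$.

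We observe $n$ independent copies of $O=(X,Z)$, where $Z=(Z_1,Z_2,Z_3)^\top$. Write
$$p=(p_1,p_2,p_3)^\top=E(Z\mid X),\qquad p_0=1-\sum_k p_k,\qquad q_k=\frac{p_k}{1-p_0}.$$
Sums over classes run from 1 to 3.

Let $I(t_1,t_2,t_3)$ equal $1$ if $t_1<t_2<t_3$, $1/2$ if $t_1=t_2<t_3$ or $t_1<t_2=t_3$, $1/6$ if all three are equal, and $0$ otherwise. For independent test results $T^{(k)}$ from the three classes, the VUS is $\mu=E\,I(T^{(1)},T^{(2)},T^{(3)})$. Its full-data influence function is $\sum_kD_k\varphi_k(T)$, where
$$\varphi_k(t)=\theta_k^{-1}\big[E\{I(T^{(1)},T^{(2)},T^{(3)})\mid T^{(k)}=t\}-\mu\big].$$
Given substitutes $y_{ki}$ for the labels $D_{ki}$, define
$$\hat\mu(y)=\frac{\sum I(T_i,T_j,T_l)\,y_{1i}y_{2j}y_{3l}}{\sum y_{1i}y_{2j}y_{3l}},\tag{1}$$
with both sums over distinct $i,j,l$. If the denominator is zero, set $\hat\mu(y)=1/6$.

### 2.2 Model settings

Throughout, we assume
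$$\operatorname{logit}\Pr(V=1\mid X,D)=h(X)+\lambda_1D_1+\lambda_2D_2,\tag{2}$$
where $h$ is measurable and the NI parameter $\lambda=(\lambda_1,\lambda_2)$ is unknown. Put $\lambda_3=0$, $w_k=e^{-\lambda_k}$ and $u=e^{-h}$. Then
$$p_k=\frac{\rho_k}{1+uw_k},\qquad \rho_k=p_k+p_0\rho_{k(0)},\qquad \rho_{k(0)}=\frac{w_kp_k}{\sum_jw_jp_j}.\tag{3}$$

A law of $(X,D,V)$ that produces a given distribution of $O$ is called a *representation* of it. By (3), every value of $\lambda$ gives exactly one representation. Some further restriction is therefore needed, and we consider three models.

- **The verification model $\mathcal M_V$.** Here $h=\beta^\top U$ and $\rho$ is arbitrary. The parameter is $\alpha=(\lambda,\beta)$.
- **The disease model $\mathcal M_D$.** Here $\log(\rho_k/\rho_3)=\tau_k^\top U$ for $k=1,2$, and $h$ is arbitrary. The parameter is $\eta=(\lambda,\tau)$.
- **The parametric model $\mathcal M_P=\mathcal M_V\cap\mathcal M_D$.** The parameter is $\xi=(\lambda,\beta,\tau)$. This is the working model of To Duc et al. (2019).

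The parameters $\lambda,\beta,\tau$ range over fixed compact sets. The law of $X$ is unspecified.

Each of the first two models amounts to a restriction on $p$. Let $o_k=e^{-\beta^\top U-\lambda_k}$, and define $W_k=W_k(X)$ by $o_k=e^{-W_k^\top\alpha}$. A representation in $\mathcal M_V$ must have $\rho_k=p_k(1+o_k)$. It exists exactly when these numbers sum to one, that is, when
$$E\{R(\alpha)\mid X\}=0,\qquad R(\alpha)=\sum_k(1+o_k)Z_k-1.\tag{4}$$

For the disease model, define $\Delta=(\Delta_1,\Delta_2)^\top$ by
$$\Delta_k(x,\eta,p)=w_k\rho_3(x;\tau)p_k-\rho_k(x;\tau)p_3-(w_k-1)p_kp_3.$$
Dividing by $w_kp_kp_3$ shows that $\Delta=0$ is equivalent to
$$w_k^{-1}\{\rho_k(x;\tau)/p_k-1\}\quad\text{is the same for }k=1,2,3.\tag{5}$$
The common value is positive, because $\sum_k\rho_k=1>\sum_kp_k$, so it can serve as $u(x)$. Hence a representation in $\mathcal M_D$ with parameter $\eta$ exists exactly when $\Delta(X,\eta,p(X))=0$ almost surely. This restriction does not involve $h$.

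### 2.3 Parameter estimation

In $\mathcal M_P$ we use the maximum likelihood estimator $\hat\xi$, with score $S_P$. The other two models need local estimates of $p$.

**Blocks.** For large $n$, let $m=\lceil\log^3n\rceil$, $a_n=\log\log\log n$ and $B_n=[-a_n,a_n]^d$. Divide $B_n$ into $\lfloor(n/m^2)^{1/d}\rfloor^d$ equal cubic cells. Within each cell, take the subjects in order of their indices and form as many blocks of size $4m$ as possible. Split each block into four consecutive groups of size $m$. At most $4n/m$ subjects in $B_n$ are left over.

For a subject $i$ in a block, call the other three groups, in cyclic order, its first, second and third *companions*. Let $\bar p_i$ be the mean of $Z$ in the first companion. Let $\hat q_i$ be $\bar p_i$ normalized to sum to one. If $\bar p_i=0$, or if $i$ is in no block, set $\hat q_i=(1/3,1/3,1/3)^\top$.

For $l=1,2,3$, let $\Pi$ be the hat matrix for polynomials of degree at most $\lfloor d/4\rfloor$, evaluated at $X_i$ and the $m$ points of the $l$th companion. We *retain* $i$ if $\Pi_{ii}\le m^{-2/3}$ for all three companions. For a retained subject put
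$$\hat p_i^{(l)}=\sum_{j\in\text{companion }l}\omega_jZ_j,\qquad \omega_j=\frac{\Pi_{ij}}{1-\Pi_{ii}}.\tag{6}$$

**Verification model.** A preliminary estimator $\tilde\alpha$ minimizes
$$Q_V(\alpha)=\sup_x\Big|n^{-1}\sum_iR_i(\alpha)1(X_i\le x)\Big|,$$
where the inequality is componentwise. Define
$$g(X,\alpha,q)=\frac{\sum_kq_ko_kW_k}{\sum_kq_ko_k(1+o_k)},\qquad G_V(\alpha)=\frac1n\sum_ig(X_i,\alpha,\hat q_i)R_i(\alpha).$$
Let $\hat\alpha$ be a root of $G_V$ in the parameter set, within distance $1/\log n$ of $\tilde\alpha$. If there is none, put $\hat\alpha=\tilde\alpha$.

**Disease model.** A preliminary estimator $\tilde\eta$ minimizes $\sum_i|\Delta(X_i,\eta,\bar p_i)|^2$, summed over subjects in blocks. For retained subjects and $k=1,2$, define
$$\psi_{ki}(\eta)=w_k\rho_3(X_i;\tau)Z_{ki}-\rho_k(X_i;\tau)Z_{3i}+(w_k-1)(Z_{ki}-\hat p^{(1)}_{ki})(Z_{3i}-\hat p^{(2)}_{3i}).$$
Let $\dot\Delta=\partial\Delta/\partial\eta^\top$, $J=\partial\Delta/\partial p^\top$ and $\Sigma=\operatorname{diag}(p)-pp^\top$. Put
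$$H(x,\eta,p)=-\dot\Delta^\top(J\Sigma J^\top)^{-1},\qquad G_D(\eta)=\frac1n\sum_{i\text{ retained}}H(X_i,\eta,\hat p_i^{(3)})\psi_i(\eta),$$
with $H=0$ if the inverse does not exist. Obtain $\hat\eta$ from $G_D$ and $\tilde\eta$ by the same rule as for $\hat\alpha$.

Finally, at the true values, define
$$S_V=gR,\qquad S_D=HJ(Z-p),\qquad \mathcal I_*=E(S_*S_*^\top),$$
where the star stands for $P$, $V$ or $D$.

### 2.4 Identifiability

In this subsection $X$ has a Lebesgue density. A nonzero real-analytic function of $X$ is then almost surely nonzero.

An *exponential polynomial* is a finite sum of terms $f(x)e^{c^\top x}$, with $f$ a real polynomial and $c\in\mathbb R^d$. Let $\mathbb F$ be the field of their ratios. We call $h$ *generic* if no nonzero polynomial with coefficients in $\mathbb F$ vanishes almost surely at $u$. We call $\rho$ *generic* if no such polynomial in two variables vanishes almost surely at $(\rho_1/\rho_3,\rho_2/\rho_3)$.

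**Proposition 1.** *Let the true law belong to $\mathcal M_V\cup\mathcal M_D$, and assume one of the following.*

*(a) On some set of $X$-values of positive probability, $h$ equals a nonconstant affine function, and $\log(\rho_k/\rho_3)$, $k=1,2,3$, equal affine functions with three distinct slope vectors.*

*(b) The disease model holds and $h$ is generic.*

*(c) The verification model holds and $\rho$ is generic.*

*Then the true law is the only representation in $\mathcal M_V\cup\mathcal M_D$, and $\mathcal I_*$ is nonsingular for every model $\mathcal M_*$ that contains it.*

*Proof.* By (3), uniqueness follows once we show that any competing representation, marked by primes, has $\lambda'=\lambda$.

We first record what singularity means. A null vector $e$ of $\mathcal I_V$ satisfies, almost surely,
$$\sum_kp_ko_kW_k^\top e=0.\tag{7}$$
For a null vector of $\mathcal I_D$, let $\delta_k(x)$ and $\nu_k$ be the corresponding changes in $\tau_k^\top U$ and $\lambda_k$. Put $\delta_3=\nu_3=0$ and $\bar\delta=\sum_k\rho_k\delta_k$. This vector is annihilated by $\dot\Delta$, so differentiating (5) shows that
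$$(\delta_k-\bar\delta)/w_k+u(\delta_k+\nu_k)\quad\text{is the same for all }k.\tag{8}$$
Suppose the first term of (8) alone is the same for all $k$. Averaging with weights $\rho_kw_k$ shows that it is zero, so $\delta=0$ and then $\nu=0$.

Nonsingularity of $\mathcal I_P$ follows from that of $\mathcal I_D$. Indeed, a direction that leaves $p$ unchanged to first order has its $\eta$-component annihilated by $\dot\Delta$. That component is then zero, and by (3) so is the $\beta$-component.

(a) On the given set, $p$ agrees with a real-analytic function of the form (3). Use this function on all of $\mathbb R^d$. Each of the identities (4), (5), (7) and (8), if it holds, extends to $\mathbb R^d$.

For a competitor in $\mathcal M_D$, (5) gives a positive function $u'$ on $\mathbb R^d$ such that
$$\frac{\rho'_k/\rho'_3}{\rho_k/\rho_3}=\frac{1+u'w'_k}{1+u'}\cdot\frac{1+u}{1+uw_k}.$$
The right side is bounded and the left side is the exponential of an affine function, so both are constant. Along a line on which $u\to0$ we have $p_0\to0$, and hence $u'\to0$. The constant is therefore one. Thus $\rho'=\rho$, and $\lambda'=\lambda$ by (3).

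In (8), the first term grows at most linearly. Take any line parallel to the slope of $h$. Since $u$ grows exponentially in one direction, the affine functions $\delta_k+\nu_k$ must vanish on that line. They therefore vanish everywhere, and $\mathcal I_D$ is nonsingular.

Next choose a direction in which the three disease slopes differ. Along every line in that direction, each ratio $p_j/p_k$ with $j\ne k$ grows or decays exponentially. So $p_1,p_2,p_3$ satisfy no nontrivial linear relation with affine coefficients, and (7) forces $e=0$.

For a competitor in $\mathcal M_V$, (4) gives $u\sum_kw_kp_k=e^{-\beta'^\top U}\sum_kw'_kp_k$. The ratio $e^{-\beta'^\top U}/u$ is bounded, and hence equals a constant $c$. Linear independence gives $w=cw'$, and $w_3=w_3'=1$ gives $\lambda'=\lambda$.

(b) For a competitor in $\mathcal M_D$, put $z_k=\rho_k'/\rho_k\in\mathbb F$. By (5), $\{z_k(1+uw_k)-1\}/w_k'$ is the same for all $k$. Genericity lets us compare constant terms in $u$, so $(z_k-1)/w'_k$ is the same for all $k$. Since $\sum_k\rho_k(z_k-1)=0$, we get $\rho'=\rho$ and $\lambda'=\lambda$. Comparing constant terms in (8) proves nonsingularity.

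A competitor in $\mathcal M_V$ would give
$$\sum_k\frac{\rho_k(1+o'_k)}{1+uw_k}=1.\tag{9}$$
Clearing denominators yields a cubic equation for $u$ over $\mathbb F$ with leading coefficient $w_1w_2w_3$. This contradicts genericity.

(c) A competitor in $\mathcal M_V$ gives $\sum_k\rho_k(o_k'-o_k)/(1+o_k)=0$. By genericity $o'=o$, so $\lambda'=\lambda$. Likewise, (7) gives $W_k^\top e=0$ for all $k$, so $e=0$.

For a competitor in $\mathcal M_D$, the argument following (9) shows that $u'$ solves a cubic equation over $\mathbb F$. Moreover, $v=\rho_1/\rho_3$ satisfies $v(1+u'w_1')=f(1+u')$ for some $f\in\mathbb F$. The four functions $v^j(1+u'w'_1)^3$, $0\le j\le3$, therefore lie in the $\mathbb F$-span of $1,u',u'^2$. They are linearly dependent, so $v$ solves a nonzero polynomial equation, a contradiction. ∎

The next result justifies the word "generic". It applies to an arbitrary measurable misspecification.

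**Proposition 2.** *For every $h$, the function $h+cT^2$ is generic for all but countably many $c$. For every $\rho$, adding $(cT^2,cT^3)$ to its two logits gives a generic $\rho$ for all but countably many $c$.*

*Proof.* Up to the sign of $c$, both claims concern $v_j(c)=v_j\exp(cT^{j+1})$, $1\le j\le r$, where $v_j>0$ and $r$ is 1 or 2. If uncountably many $c$ are exceptional, we can choose exceptional $c_0,\dots,c_r$ that are linearly independent over $\mathbb Q$.

The $r(r+1)$ functions $\exp(c_iT^{j+1})$ are algebraically independent over $\mathbb F$. To see this, note that the logarithms of two distinct monomials in them differ by a polynomial in $T$ of degree at least two. Take a linear combination of such monomials with nonzero exponential polynomial coefficients, and fix $A$ so that no coefficient vanishes identically in $T$. One term then dominates as $T\to\infty$.

Now form the quotient of the ring of measurable functions of $X$, modulo null sets, by a maximal ideal. This is a field. Nonzero analytic functions are invertible in the ring, so the quotient contains $\mathbb F$ and preserves the independence just proved. The subfield generated by the $v_j$ and all the $v_j(c_i)$ has transcendence degree at most
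$$r+(r+1)(r-1)=r(r+1)-1$$
over $\mathbb F$. Yet it contains $r(r+1)$ algebraically independent elements, a contradiction. ∎

## 3 The proposal

### 3.1 VUS estimator

For each model we define substitute labels:
$$y_{k,P}=y_{k,D}=\rho_k(X;\tau),\qquad y_{k,V}=(1+o_k)Z_k-c_kR,\qquad c_k=\frac{q_ko_k(1+o_k)}{\sum_jq_jo_j(1+o_j)}.$$
Evaluate them at $\hat\xi$, $\hat\eta$ and $(\hat\alpha,\hat q_i)$, respectively, for all $n$ subjects. Formula (1) then gives $\hat\mu_P$, $\hat\mu_D$ and $\hat\mu_V$. The first is the full imputation (FI) estimator of To Duc et al. (2019).

Let $p(x;\xi)$ be the value of $p$ under $\mathcal M_P$, and put
$$Q_P(\xi)=\sup_x\Big|n^{-1}\sum_i\{Z_i-p(X_i;\xi)\}1(X_i\le x)\Big|.$$
The proposed estimator is
$$\hat\mu_{\rm DR}=\begin{cases}\hat\mu_P,&\text{if }\min Q_P\le n^{-1/2}\log n,\\ \hat\mu_V,&\text{if }\min Q_V\le n^{-1/2}\log n<\min Q_P,\\ \hat\mu_D,&\text{otherwise.}\end{cases}\tag{10}$$
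The disease model is never tested. This is why the choice in (10) needs no smoothness of $h$ or $\rho$.

### 3.2 Asymptotic behavior

Let the true law belong to $\mathcal M_V\cup\mathcal M_D$, with VUS $\mu_0$. Let $\mathcal M_*$ be the smallest of the three models that contains it. We use the following conditions.

- **(C1)** $Ee^{c|X|}<\infty$ for every $c>0$.
- **(C2)** The true law is the only representation in $\mathcal M_V\cup\mathcal M_D$. If both models hold, uniqueness in $\mathcal M_P$ is enough.
- **(C3)** The true parameter of $\mathcal M_*$ is an interior point, and $\mathcal I_*$ is nonsingular.
- **(C4)** If only the disease model holds, then for some $s>d/4$ the Hölder $C^s$ norm of $h$ on $[-a,a]^d$ is finite and grows at most polynomially in $a$.

Condition (C1) allows bounded and Gaussian covariates, and no density is required. Proposition 1 gives sufficient conditions for (C2) and for the nonsingularity in (C3). Nothing is assumed about the smoothness of $\rho$.

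**Theorem 1 (Consistency).** *Assume (C1). Let $\mathcal S$ be the set of VUS values of all representations of the observed distribution in $\mathcal M_V\cup\mathcal M_D$. Then*
$$\operatorname{dist}(\hat\mu_{\rm DR},\mathcal S)\xrightarrow{p}0.$$
*In particular, $\hat\mu_{\rm DR}\xrightarrow{p}\mu_0$ whenever the VUS is identified in the union of the two models.*

If $\mathcal S$ has two or more points, no estimator is consistent under all the representations. So the identification requirement cannot be weakened.

**Theorem 2 (Asymptotic normality and efficiency).** *Assume (C1)–(C4). If either the verification model or the disease model holds, then*
$$\sqrt n(\hat\mu_{\rm DR}-\mu_0)\xrightarrow{d}\mathcal N(0,\Lambda_*),$$
*where*
$$\Lambda_*=E\Big[\Big\{\sum_ky_{k,*}\varphi_k(T)\Big\}^2\Big]+b_*^\top\mathcal I_*^{-1}b_*,\qquad b_*=E\sum_k\dot y_{k,*}\varphi_k(T).\tag{11}$$
*The dot denotes the gradient in the parameter of $\mathcal M_*$, with $q$ held fixed.*

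*The variance $\Lambda_*$ is the semiparametric efficiency bound for the VUS in $\mathcal M_*$, and it is consistently estimated by (13) below. If both models hold, $\hat\mu_{\rm DR}$ equals the FI estimator with probability tending to one.*

### 3.3 Limits of double robustness

Under MAR, a doubly robust estimator is consistent throughout the union of the two models. With an unknown NI parameter this is impossible, because the models can explain the same data in different ways. Such cases form a finite-dimensional family.

**Theorem 3 (Unavoidable exceptions).** *Fix the law of $X$.*

*(a) For every $\eta=(\lambda,\tau)$ and $\alpha=(\lambda',\beta)$, exactly one observed distribution has both a representation in $\mathcal M_D$ with parameter $\eta$ and a representation in $\mathcal M_V$ with parameter $\alpha$. The two representations coincide if and only if $\lambda'=\lambda$.*

*(b) Let $L_0\in\mathcal M_P$ have interior parameter $(\lambda,\beta,\tau)$ and VUS $\mu_0$. As $\lambda'\to\lambda$, the functions $h$ and $\log\rho_k$ of both representations converge uniformly to those of $L_0$. Their VUS values are, respectively,*
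$$\mu_0\qquad\text{and}\qquad\mu_0+\kappa^\top(\lambda'-\lambda)+o(|\lambda'-\lambda|),$$
*where, under $L_0$,*
$$\kappa_j=-E\Big[p_0\rho_{j(0)}\Big\{\varphi_j-\sum_k\rho_{k(0)}\varphi_k\Big\}\Big],\qquad j=1,2.$$
*Hence, if $\kappa\ne0$, no estimator is consistent throughout any neighborhood of $L_0$ in $\mathcal M_V\cup\mathcal M_D$.*

The condition $\kappa\ne0$ is typical. Suppose $T$ has a continuous distribution function $F$, and take $\tau=0$, $\lambda=0$ and $h=T$. Then
$$2\kappa_1+\kappa_2=-\tfrac12\operatorname{Cov}\{(1+e^T)^{-1},\,1-2F(T)\}<0.$$
If $X$ is also bounded, $\kappa$ is real-analytic in $\xi$, so it is nonzero for almost every $\xi$.

Interval estimation remains possible at these ambiguous distributions. The proof of Theorem 2 treats $\hat\mu_V$ and $\hat\mu_D$ separately, and for each it uses only uniqueness and regularity within its own model. Suppose these hold for a correct model and its variance (11) is positive. Then the union of the two Wald intervals has at least the nominal asymptotic coverage.

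## 4 An illustration

In the second simulation scenario of To Duc et al. (2019), $T$ and $A$ are independent normal variables, $\lambda=(-2.5,-1)$ and $h=1+1.2T-1.5A$. The disease logits are $4.6-3.3T-6.4A$ and $4-1.7T-3.2A$. Both variables enter both processes, so there is no instrument. Take parameter sets that contain these values in their interiors.

Proposition 1(a) applies, and $\hat\mu_{\rm DR}$ is asymptotically the FI estimator. Theorem 2 continues to apply after any one of the following changes, none of which need be known to the analyst.

1. A term $cT^2$ with $c\neq0$ is added to $h$. Then $h$ is generic, by the growth argument in the proof of Proposition 2, and Proposition 1(b) applies.
2. A term $c\max(T-t_0,0)$ is added to $h$. Then Proposition 1(a) applies on $\{T<t_0\}$, and (C4) holds with $s=1$.
3. The disease probabilities are replaced on $\{T>t_0\}$ by arbitrary positive measurable probabilities. Again Proposition 1(a) applies on $\{T<t_0\}$.

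The theorems of To Duc et al. (2019), with the linear working models, cover none of these changes.

## 5 Conclusion

Root-$n$ inference on the VUS under NI verification does not require both working models, a known NI parameter, or an instrument. Under the stated conditions one correct model is enough, and not knowing which one has no first-order cost.

The results have limitations. The additive form (2) is assumed throughout. Asymptotic normality under the disease model alone uses the smoothness condition (C4), which we do not claim is minimal. The limit theorems are pointwise in the underlying law, and Theorem 3 shows that a version uniform over the union is impossible in general. Finally, the tuning sequences were chosen for the proofs, and finite-sample performance has not been studied.

## Appendix 1

### Proofs

Lemmas 1–3 are proved in Appendix 2. We also use the following standard facts (see van der Vaart 1998, Chapters 12 and 19).

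- Averages and U-statistics that are Lipschitz in a compact parameter, with integrable envelope and Lipschitz constant, obey a uniform law of large numbers. For averages this remains true, uniformly in $x$, after multiplication by $1(X\le x)$.
- For a fixed square-integrable $f$, the centered average of $f(O)1(X\le x)$ is $O_p(n^{-1/2})$ uniformly in $x$.
- A centered U-statistic with square-integrable kernel differs from its Hájek projection by $o_p(n^{-1/2})$.

Condition (C1) supplies all the envelopes.

*Proof of Theorem 1.* If a representation in $\mathcal M_V$ exists, (4) gives $\min Q_V=O_p(n^{-1/2})$. If none exists, the continuous function
$$\alpha\mapsto\sup_x|E\{R(\alpha)1(X\le x)\}|$$
is positive on a compact set, so $\min Q_V$ has a positive limit. The same dichotomy holds for $Q_P$.

With probability tending to one, (10) therefore selects the first of $\mathcal M_P,\mathcal M_V,\mathcal M_D$ that contains a representation. Let $\mathcal Z$ be the compact set of parameters of the representations in that model. By Lemma 2(i), the distance from the parameter estimate to $\mathcal Z$ tends to zero in probability.

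Divide the numerator and denominator of (1) by $n^3$. Both converge, uniformly in the parameter, to continuous functions. In $\mathcal M_V$, this uses Lemma 1(ii) to replace $\hat q_i$ by $q(X_i)$. At any point of $\mathcal Z$, the substitute labels have conditional means equal to the $\rho_k$ of the corresponding representation. The limiting denominator is then positive, and the limiting ratio is the VUS of that representation. Uniform continuity near $\mathcal Z$ completes the proof. ∎

*Proof of Theorem 2.* By (C2) and the preceding proof, $\hat\mu_{\rm DR}=\hat\mu_*$ with probability tending to one. Let $\varepsilon_n$ be the error of the parameter estimate. By Lemma 2(ii),
$$\varepsilon_n=\mathcal I_*^{-1}n^{-1}\sum_iS_*(O_i)+o_p(n^{-1/2}).$$
A Taylor expansion of the fitted labels verifies the hypothesis of Lemma 3. In $\mathcal M_V$, we use Lemma 1(iii) to replace $\hat q_i$ by $q(X_i)$ in the constant term, and Lemma 1(ii) to do so in the linear term. Thus $\hat\mu_*$ is asymptotically linear, with influence function
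$$\chi_*=\sum_ky_{k,*}\varphi_k(T)+b_*^\top\mathcal I_*^{-1}S_*.\tag{12}$$

The two terms are uncorrelated. In $\mathcal M_P$ and $\mathcal M_D$, the first is a function of $X$ and $E(S_*\mid X)=0$. In $\mathcal M_V$, we have $E(R^2\mid X)=\sum_jp_jo_j(1+o_j)$, and therefore
$$E(y_{k,V}R\mid X)=p_ko_k(1+o_k)-c_kE(R^2\mid X)=0.$$
The central limit theorem now gives (11).

For efficiency, it suffices to show that $\chi_*$ is a gradient of $\mu$ and lies in the tangent space (van der Vaart 1998, Section 25.3).

In $\mathcal M_P$, the tangent space is spanned by $S_P$ and the centered functions of $X$. The first term of (12) represents the derivative of $\mu$ in the law of $X$, and $b_P$ is its derivative in $\xi$. Both requirements follow.

In $\mathcal M_D$, differentiate the identity $\Delta(x,\eta,p(x;\eta,h))=0$. This gives
$$J\,\partial_hp=0,\qquad J\,\partial_\eta p=-\dot\Delta.$$
The first two columns of $J$ form a diagonal matrix with entries $\rho_kp_3/p_k>0$, so $J$ has rank two. Given $X$, the centered functions of $Z$ form a three-dimensional space. Hence the components of $J(Z-p)$ span the orthogonal complement of the score for $h$, and $S_D$ is the projection of the score for $\eta$ on that complement. So $S_D$ is the efficient score. Since $\mu$ does not depend on $h$, the argument for $\mathcal M_P$ applies.

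In $\mathcal M_V$, a perturbation of the law of $(X,D)$ with score $a$ has observed score $E(a\mid O)$. A centered $\zeta(O)$ is orthogonal to all these scores exactly when $E(\zeta\mid X,D)=0$. Writing out this condition for each class shows that it means $\zeta=f(X)R$ for some $f$. Let $\mathcal R$ be the space of such square-integrable functions.

Let $s_\alpha$ be the score for $\alpha$. Differentiating (4) gives $E(Rs_\alpha\mid X)=\sum_kp_ko_kW_k$, so the projection of $s_\alpha$ on $\mathcal R$ is $S_V$. The tangent space is therefore $\mathcal R^\perp\oplus\operatorname{span}(S_V)$, which contains $\chi_V$.

Finally, $E(y_{k,V}\mid X,D)=D_k$ whenever $y_{k,V}$ is evaluated at the $\alpha$ generating the data, for any $q$. This gives $E(\chi_V\mid X,D)=\sum_kD_k\varphi_k$, as required for perturbations of $(X,D)$. Differentiating the same identity in $\alpha$ gives $E(s_\alpha\sum_ky_{k,V}\varphi_k)=-b_V$, so $E(\chi_Vs_\alpha)=0$. Thus $\chi_V$ is a gradient.

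Variance estimation is treated at the end of this appendix. ∎

*Proof of Theorem 3.* (a) A common observed distribution has $p_k=\rho_k/(1+uw_k)$, where $u$ solves (9) with $o_k'=e^{-\beta^\top U-\lambda'_k}$. As $u$ runs from $0$ to $\infty$, the left side of (9) decreases strictly from a value above one to zero. There is thus exactly one solution at each $x$. By (3), the two representations coincide exactly when $\lambda'=\lambda$.

(b) Put $\epsilon=\max_k|\lambda'_k-\lambda_k|$. Equation (9) rules out $uw_k>o_k'$ for all $k$, and also $uw_k<o'_k$ for all $k$. Hence $|h-\beta^\top U|\le\epsilon$. The representation in $\mathcal M_V$ has $\rho_k'=\rho_k(1+o_k')/(1+uw_k)$, so $|\log(\rho'_k/\rho_k)|\le2\epsilon$. This proves the uniform convergence.

The representation in $\mathcal M_D$ has the same law of $(X,D)$ as $L_0$, so its VUS is $\mu_0$. The other has VUS
$$\mu_0+E\sum_k(\rho'_k-\rho_k)\varphi_k+O(\epsilon^2).$$
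Apply (3) with $\lambda$ and with $\lambda'$ to their common $p$. Uniformly in $x$,
$$\rho'_k-\rho_k=-p_0\rho_{k(0)}\Big\{\lambda'_k-\lambda_k-\sum_j\rho_{j(0)}(\lambda'_j-\lambda_j)\Big\}+O(\epsilon^2).$$
As $\epsilon\to0$, $p$ converges to its value under $L_0$. Dominated convergence gives the stated expansion.

If $\kappa\ne0$, take $\lambda'=\lambda+t\kappa$ with small $t>0$. The two laws then have the same observed distribution and different VUS values. ∎

### Variance estimation

Use the model selected in (10). Let $\hat y_{ki}$ be its fitted labels and $\hat\theta_k=n^{-1}\sum_i\hat y_{ki}$. Define
$$\hat\varphi_1(t)=\frac{n^{-2}\sum_{j,l}\{I(t,T_j,T_l)-\hat\mu_{\rm DR}\}\hat y_{2j}\hat y_{3l}}{\hat\theta_1\hat\theta_2\hat\theta_3},$$
and define $\hat\varphi_2,\hat\varphi_3$ analogously. Let $\hat b$ be the sample mean of $\sum_k\dot y_k\hat\varphi_k$ at the fitted values. Let $\hat{\mathcal I}$ be minus the Jacobian of $G_V$, of $G_D$, or of the average likelihood score, evaluated at the estimate. Put
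$$\hat\Lambda=\frac1n\sum_i\Big\{\sum_k\hat y_{ki}\hat\varphi_k(T_i)\Big\}^2+\hat b^\top\hat{\mathcal I}^{-1}\hat b.\tag{13}$$

By Lemmas 1 and 2, the fitted labels and their gradients converge in empirical mean square to their true versions, and $\hat{\mathcal I}\xrightarrow{p}\mathcal I_*$. The functions $n^{-1}\sum_i\hat y_{ki}1(T_i\le t)$ therefore converge uniformly to $\Pr(D_k=1,T\le t)$. Integration by parts, as in Lemma 3, gives $\sup_t|\hat\varphi_k(t)-\varphi_k(t)|\xrightarrow{p}0$. Hence $\hat\Lambda\xrightarrow{p}\Lambda_*$.

## Appendix 2

Condition (C1) is assumed throughout. Let $\mathcal X=(X_1,\dots,X_n)$. The *position* of a subject is the number, from 1 to 4, of its group within its block, or 0 if it is in no block. Positions, retention and the weights in (6) depend only on $\mathcal X$. A subject's companions have positions different from its own.

We call $h$ *smooth* if it satisfies the Hölder condition in (C4). In that case, $K_n$ denotes a deterministic bound of order $(\log n)^{o(1)}$, which may change from line to line. Since $\exp(Ca_n^C)$ is of this order for every $C$, on $B_n$ the $C^s$ norm of $p$ and the reciprocals of $p_0,\dots,p_3$ are at most $K_n$ under $\mathcal M_D$.

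**Lemma 1.** *Let $E_n^2=n^{-1}\sum_i|\bar p_i-p(X_i)|^2$, summed over subjects in blocks.*

*(i) $E_n=o_p(1)$. Under $\mathcal M_D$ with smooth $h$, $E_n=O_p(m^{-1/2})$.*

*(ii) Let $f$ be $g$, $c_k$, $gR$, $y_{k,V}$, or one of their first two derivatives in $\alpha$. Then, for every $C$,*
$$n^{-1}\sum_ie^{C|X_i|}\sup_\alpha|f(O_i,\alpha,\hat q_i)-f(O_i,\alpha,q(X_i))|^2=o_p(1).$$

*(iii) Under $\mathcal M_V$, at the true $\alpha$ and for $f=g$ or $f=c_k$,*
$$\sup_t\Big|n^{-1/2}\sum_i\{f(X_i,\hat q_i)-f(X_i,q(X_i))\}R_i1(T_i\le t)\Big|=o_p(1).$$

*Proof.* (i) The noise $\bar p_i-E(\bar p_i\mid\mathcal X)$ has mean square at most $1/m$. Let $f$ be bounded and uniformly continuous. Each group is the first companion of exactly $m$ subjects, so Jensen's inequality gives
$$E_n\le O_p(m^{-1/2})+2\Big\{n^{-1}\sum_i|p(X_i)-f(X_i)|^2\Big\}^{1/2}+\max_{\text{cells}}\operatorname{osc}f.$$
The cell diameters tend to zero, and such functions $f$ are dense in $L^2$. This proves the first claim. For smooth $h$, apply the same bound with $f=p$. Its oscillation on a cell is at most $K_n(m^2/n)^{\min(s,1)/d}=o(m^{-1/2})$.

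(ii) The fraction of subjects outside blocks is $o_p(1)$, and $1-p_0(X)>0$. So (i) implies that the bounded quantities $|\hat q_i-q(X_i)|$ have average $o_p(1)$. On the closed simplex, each listed function is Lipschitz in $q$ with constant at most $e^{C'(1+|X|)}$, uniformly in $\alpha$. The claim follows from the Cauchy–Schwarz inequality and (C1).

(iii) Consider one position at a time. Condition on $\mathcal X$ and on the $Z$'s in all other positions. The summands are then independent and centered, and by (ii) their total variance is $o_p(n)$. Order them by $T_i$ and apply Kolmogorov's maximal inequality. ∎

**Lemma 2.** *Let $\mathcal M_*$ be any of the three models that contains a representation of the observed distribution. Let $\hat\vartheta$ be its parameter estimate.*

*(i) The distance from $\hat\vartheta$ to the set of parameters of representations in $\mathcal M_*$ tends to zero in probability.*

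*(ii) Suppose this set is a single interior point $\vartheta_0$ and $\mathcal I_*$ is nonsingular. If $*=D$, suppose also that $h$ is smooth. Then*
$$\hat\vartheta-\vartheta_0=\mathcal I_*^{-1}n^{-1}\sum_iS_*(O_i)+o_p(n^{-1/2}),\qquad \hat{\mathcal I}\xrightarrow{p}\mathcal I_*.$$

*Proof.* (i) The average log-likelihood and $Q_V$ converge uniformly to their population versions. The function $\Delta$ is uniformly Lipschitz in $p$. By Lemma 1(i), the criterion defining $\tilde\eta$, divided by $n$, therefore converges uniformly to $E|\Delta(X,\eta,p(X))|^2$.

By the Kullback–Leibler inequality, (4) and (5), the optimizers of these three limits are exactly the parameters of representations. Compactness gives the claim for $\hat\xi$, $\tilde\alpha$ and $\tilde\eta$. The final estimates differ from the preliminary ones by at most $1/\log n$.

(ii) For $\hat\xi$, this is the usual Taylor expansion of the score. For the other two estimators we verify three properties.

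1. The preliminary estimator has error $o_p(1/\log n)$.
2. $G_*(\vartheta_0)=n^{-1}\sum_iS_*(O_i)+o_p(n^{-1/2})$.
3. The Jacobian of $G_*$ converges in probability to $-\mathcal I_*$, uniformly on the ball $|\vartheta-\vartheta_0|\le2/\log n$.

These suffice. By 2 and 3, with probability tending to one, $\vartheta\mapsto\vartheta+\mathcal I_*^{-1}G_*(\vartheta)$ is a contraction of the ball into itself. Its unique fixed point has the stated expansion. By 1, it is the root selected in Section 2.3.

*Verification model.* Let $M_n(\alpha)$ be the process whose supremum norm is $Q_V(\alpha)$. By consistency and Taylor expansion,
$$M_n(\tilde\alpha)-M_n(\alpha_0)=\dot M(\tilde\alpha-\alpha_0)+o_p(|\tilde\alpha-\alpha_0|)$$
in that norm, where $\dot M(x)=-E\{\sum_kp_ko_kW_k^\top1(X\le x)\}$. The map $\dot M$ is injective because $\mathcal I_V$ is nonsingular. The left side has norm at most $2Q_V(\alpha_0)=O_p(n^{-1/2})$. This proves 1.

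Property 2 follows from Lemma 1(iii). Property 3 follows from Lemma 1(ii), the uniform law of large numbers, and the identity $E\{\partial(gR)/\partial\alpha^\top\}=-\mathcal I_V$.

*Disease model, property 1.* Put $N_n(\eta)^2=n^{-1}\sum_i|\Delta(X_i,\eta,p(X_i))|^2$, summed over subjects in blocks. Replacing $p(X_i)$ by $\bar p_i$ changes $N_n$ by at most $CE_n$. Since $N_n(\eta_0)=0$, we get $N_n(\tilde\eta)\le2CE_n$.

Nonsingularity of $\mathcal I_D$ implies that of $E(\dot\Delta^\top\dot\Delta)$. Taylor expansion and consistency then give $N_n(\tilde\eta)\ge c|\tilde\eta-\eta_0|$ for some $c>0$, with probability tending to one. Thus
$$|\tilde\eta-\eta_0|=O_p(m^{-1/2})=o_p(1/\log n).$$

*Disease model, local estimates.* Given the cell memberships, the $m+1$ points defining $\Pi$ are exchangeable. The trace of $\Pi$ is bounded by a constant depending only on $d$, so $E\Pi_{ii}=O(1/m)$. By Markov's inequality, the fraction of subjects in $B_n$ that are not retained is $O_p(m^{-1/3})$.

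Since $\Pi$ is an orthogonal projection, the weights (6) reproduce polynomials of degree at most $\lfloor d/4\rfloor$ at $X_i$. For large $n$ they also satisfy
$$\sum_j\omega_j^2=\frac{\Pi_{ii}}{1-\Pi_{ii}}\le2m^{-2/3},\qquad \sum_j|\omega_j|\le\sqrt m.$$
Apply Taylor's formula with exponent $\min(s,\lfloor d/4\rfloor+1)>d/4$. For some $\epsilon>0$, uniformly over retained subjects,
$$|E(\hat p_i^{(l)}\mid\mathcal X)-p(X_i)|=O(n^{-1/4-\epsilon}),\qquad E\{|\hat p_i^{(l)}-p(X_i)|^2\mid\mathcal X\}=O(m^{-2/3}).\tag{14}$$
Hoeffding's inequality and a union bound further give
$$\max_{i,l}|\hat p_i^{(l)}-p(X_i)|=O_p\{(\log n)^{-1/2}\}.\tag{15}$$

At the true values, the first two columns of $J$ form a diagonal matrix with entries at least $p_3$. Also $\Sigma^{-1}=\operatorname{diag}(1/p_k)+\mathbf 1\mathbf 1^\top/p_0$. Hence $|(J\Sigma J^\top)^{-1}|\le K_n$ on $B_n$. It follows that $H$, $\psi$ and their first two derivatives in $(\eta,\hat p^{(1)},\hat p^{(2)},\hat p^{(3)})$ are bounded by $K_n$ within distance $(\log n)^{-1/4}$ of the true values.

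*Disease model, property 3.* Since $Z_kZ_3=0$ for $k=1,2$, substituting $p$ for both local estimates turns $\psi$ into $\Delta+J(Z-p)$. Consequently, at the true values,
$$E\{\partial(H\psi)/\partial\eta^\top\mid X\}=H\dot\Delta=-E(S_DS_D^\top\mid X).$$
In the Jacobian of $G_D$, replace $\eta$ by $\eta_0$ and all local estimates by $p$, and restore the unretained subjects of $B_n$. By (15), the total change is $O_p\{K_n(\log n)^{-1/2}\}=o_p(1)$, uniformly on the ball. What remains is an average of independent terms bounded by $K_n$, whose mean tends to $-\mathcal I_D$. Chebyshev's inequality proves 3.

*Disease model, property 2.* Let $\tilde H_i$ equal $H(X_i,\eta_0,\hat p_i^{(3)})$ if $|\hat p_i^{(3)}-p(X_i)|\le(\log n)^{-1/4}$, and zero otherwise. By (15), this truncation has no effect with probability tending to one.

For retained $i$, put $e_i=\tilde H_i\psi_i(\eta_0)-S_D(O_i)$. By (14) and Markov's inequality, $E(|e_i|^2\mid\mathcal X)\le K_n/\log n$. Let $\bar e_i$ be the conditional mean of $e_i$ given $\mathcal X$ and the $Z$'s in the other positions. Conditioning one position at a time gives
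$$n^{-1/2}\sum_i(e_i-\bar e_i)=o_p(1).$$

Because $\Delta=0$ and $Z_kZ_3=0$, we have the exact identity
$$\bar e_i=\tilde H_i\Big((w_k-1)\{\hat p^{(1)}_{ki}-p_k(X_i)\}\{\hat p^{(2)}_{3i}-p_3(X_i)\}\Big)_{k=1,2}.$$
Given $\mathcal X$, the three random factors are independent. So (14) yields
$$|E(\bar e_i\mid\mathcal X)|\le K_nn^{-1/2-2\epsilon},\qquad E(|\bar e_i|^2\mid\mathcal X)\le K_nm^{-4/3}.$$
Different blocks are conditionally independent, and each has $4m$ subjects. Thus $n^{-1/2}\sum_i\bar e_i$ has conditional mean $o(1)$ and conditional variance at most $K_nm^{-1/3}=o(1)$.

It remains to restore $S_D(O_i)$ for the unretained subjects. These terms are independent and centered given $\mathcal X$, and they make up a fraction $o_p(1)$ of the sample. Moreover $E|S_D|^2<\infty$, since $S_D$ is a projection of a score bounded by $C(1+|X|)$. Their sum is therefore $o_p(\sqrt n)$, which proves 2. ∎

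**Lemma 3.** *Let $y_k(O)$ and $\dot y_k(O)$ be square integrable, with $E(y_k\mid X)=\rho_k$. Let $\varepsilon_n=O_p(n^{-1/2})$. Suppose that, for each $k$, $n^{-1}\sum_i\hat y_{ki}^2=O_p(1)$ and*
$$\sup_t\Big|n^{-1}\sum_i\{\hat y_{ki}-y_k(O_i)-\dot y_k(O_i)^\top\varepsilon_n\}1(T_i\le t)\Big|=o_p(n^{-1/2}).$$
*Then*
$$\hat\mu(\hat y)-\mu_0=\frac1n\sum_i\sum_ky_k(O_i)\varphi_k(T_i)+\Big(E\sum_k\dot y_k\varphi_k\Big)^\top\varepsilon_n+o_p(n^{-1/2}).$$

*Proof.* Write $\hat\mu(\hat y)-\mu_0$ as a ratio with kernel $I-\mu_0$ in the numerator, and divide both sums by $n^3$. The denominator converges to $\theta_1\theta_2\theta_3$. Including or excluding triples with repeated indices changes either sum by $O_p(1/n)$.

In each argument, $I-\mu_0$ is bounded by one and has total variation at most two. For any such function $f$ and any numbers $r_i$, summation by parts gives
$$\Big|\sum_ir_if(T_i)\Big|\le3\sup_t\Big|\sum_ir_i1(T_i\le t)\Big|.$$
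We may therefore replace $\hat y_k$ by $y_k+\dot y_k^\top\varepsilon_n$, one class at a time, at a cost of $o_p(n^{-1/2})$.

The numerator is now a cubic polynomial in $\varepsilon_n$ whose coefficients are U-statistics, up to a factor tending to one. Its constant term is centered, with Hájek projection
$$\theta_1\theta_2\theta_3\,n^{-1}\sum_i\sum_ky_k(O_i)\varphi_k(T_i).$$
Its linear coefficient converges to $\theta_1\theta_2\theta_3E\sum_k\dot y_k\varphi_k$. The remaining terms are $O_p(1/n)$. Dividing by the denominator gives the result. ∎
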